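# Linear Convergence of Stein Variational Gradient Descent with Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Variational Gradient Descent (SVGD) approximates a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by following a kernelized gradient of the KL divergence. A linear rate would follow from a descent lemma and a Stein log-Sobolev inequality. We prove that for $d\ge2$ no fixed kernel, however singular or weighted, satisfies this inequality together with the Lipschitz bound on which descent lemmas rest. We then show that the obstruction disappears when the kernel is selected at each iteration by a convex program. If the Hessian of $V$ is bounded by $M$ and $\pi$ has spectral gap $\lambda$, population SVGD with kernel selection converges linearly in KL. One selection rule has rate $1-c/\kappa$, where $\kappa=1+M/\lambda$ and $c$ is universal. Neither convexity of $V$ nor smoothness of the initial density is needed. A rule that uses only $\nabla V$ and expectations under the current distribution reaches KL error $\delta$ from a warm start in $\mathcal O(\kappa\log^2(1/\delta))$ iterations. We also give a KL guarantee for its finite particle version.

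## 1 Introduction

Bayesian computation often comes down to sampling from a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unknown. One approach is to minimize the Kullback-Leibler divergence $\mathrm{KL}(\cdot|\pi)$ over probability measures. SVGD (Liu and Wang, 2016) does this by explicit, deterministic steps. It pushes the current distribution forward by $I+v$, where $v$ is the steepest descent direction in a Reproducing Kernel Hilbert Space (RKHS). The target is a fixed point at every step size, so one may hope for a linear rate without bias, as for gradient descent on a well-conditioned function.

Korba et al. (2020) identified the two ingredients of such a result. A *descent lemma* says that each step lowers the KL by a multiple of the Stein Fisher information. The *Stein log-Sobolev inequality* of Duncan et al. (2019) bounds this information from below by the KL. Korba et al. proved a descent lemma, and observed in their appendix that its hypotheses seem to exclude the inequality. They asked for KL rates under convexity or a log-Sobolev inequality, and for an analysis of kernels that depend on the current distribution. Carrillo et al. (2024) have since found singular kernels that satisfy the Stein log-Sobolev inequality, which gives exponential decay in continuous time. In discrete time, the available linear rates in KL still take the inequality as an assumption (Melcher et al., 2025; Liu et al., 2026).

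This paper determines when the two ingredients can be combined. Our first contribution is negative: in dimension $d\ge2$, no fixed kernel has both uniformly Lipschitz steps and a Stein log-Sobolev inequality. Our second and main contribution is that both properties hold if the kernel is selected at each iteration to maximize the guaranteed decrease. This gives linear rates for every target with bounded Hessian and a Poincaré inequality, and in particular for smooth log-concave and log-Sobolev targets. The proof rests on a dimension-free functional inequality with optimal dependence on the condition number. Our third contribution is a selection rule that never evaluates a density, with KL guarantees for the population and for finitely many particles.

The positive results concern SVGD with kernel selection, and they count iterations. We make no claim on the cost of the convex program solved at each iteration.

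Section 2 fixes notation. Section 3 presents the algorithm and related work. Section 4 treats fixed kernels, Section 5 contains the main results, and Section 6 considers finitely many particles. The longer proofs are in the appendix.

## 2 Preliminaries on the Stein operator

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert-Schmidt norm of a matrix, and $B:B'$ for the Hilbert-Schmidt inner product. The Jacobian of a vector field is $Jg$ and the Hessian of a function is $H_u$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$. Measures are identified with their Lebesgue densities, and pointwise statements hold almost everywhere.

### 2.1 Divergences

For a probability measure $\mu=f\pi$, let
$$\mathrm{KL}(\mu|\pi)=\int f\log f\,d\pi,\qquad \chi^2(\mu|\pi)=\int(f-1)^2d\pi,\qquad \Delta(\mu|\pi)=\int\frac{(f-1)^2}{f+1}\,d\pi,$$
and $R(\mu)=\log\|f\|_\infty$. The divergence $\Delta$ lies between the squared Hellinger distance $\int(\sqrt f-1)^2d\pi$ and twice that quantity. We have $\mathrm{KL}\le\log(1+\chi^2)\le R$, and
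$$f\log f-f+1\le(2+\log_+f)\,\frac{(f-1)^2}{f+1}.\tag{1}$$
For $f\le1$ this follows from $f\log f\le f(f-1)$. For $f\ge1$ it rearranges to $\log f\le f-1$. In particular $\mathrm{KL}\le(2+R)\Delta$.

We also use the Huber function of a scalar, vector or matrix,
$$\rho(z)=\sup_{|y|\le1}\Big(\langle y,z\rangle-\frac{|y|^2}{2}\Big),\qquad \mathcal N(Z)=\int\rho(Z)\,d\pi .$$
It equals $|z|^2/2$ if $|z|\le1$ and $|z|-1/2$ otherwise. It is convex and $1$-Lipschitz, and
$$|z|\le\rho(z)+\tfrac12,\qquad\rho(y+z)\le2\rho(y)+2\rho(z),\qquad\langle y,z\rangle\le3\rho(z)+\tfrac16|y|^2\ \text{ if }|y|\le3.\tag{2}$$

### 2.2 A quadratic model of the KL

Throughout, $V\in C^\infty(\mathbb R^d)$ and $\|H_V\|_{op}\le M$. No higher derivative of $V$ enters the bounds. For a vector field $g$, define the functions
$$\mathcal Ag=\operatorname{div}g-\langle\nabla V,g\rangle,\qquad Q(g)=|Jg|^2+M|g|^2,\qquad G(g)=\mathcal Ag-Q(g).$$
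Here $\mathcal A$ is the Stein operator. At $t=0$, the derivative of $\mathrm{KL}((I+tg)_\#\mu|\pi)$ is $-\int\mathcal Ag\,d\mu$, and the second derivative is at most $\int Q(g)\,d\mu$. We call $\int G(g)\,d\mu$ the *gain* of $g$ at $\mu$. We use this model on the convex set
$$\mathcal G=\{g\text{ Lipschitz}:\ Q(g)\le1/4\}.$$
Pointwise, $G(g)$ is concave in $g$, and $G(tg)\ge tG(g)$ for $t\in[0,1]$.

## 3 Presentation of SVGD with kernel selection

### 3.1 Stein Fisher information

Let $K$ be a matrix-valued kernel (Wang et al., 2019) and $\mathcal H$ its Hilbert space of vector fields. Scalar kernels correspond to $K=kI$. The SVGD direction at $\mu=f\pi$ is the element $v\in\mathcal H$ such that
$$\langle v,g\rangle_{\mathcal H}=\int(f-1)\,\mathcal Ag\,d\pi\qquad\text{for all }g\in\mathcal H.\tag{3}$$
For bounded Lipschitz $g$, the right-hand side equals $\int\mathcal Ag\,d\mu$. For smooth data, $v=-\int K(\cdot,y)\nabla\log f(y)\,d\mu(y)$. If $v_n$ is the direction at $\mu_n$, the population algorithm is
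$$\mu_{n+1}=(I+v_n)_\#\mu_n .$$
A step size $\gamma$ is included by replacing $K$ with $\gamma K$.

**Definition 1.** The *Stein Fisher information* is $I_{Stein}(\mu|\pi)=\|v\|_{\mathcal H}^2=\int(f-1)\mathcal Av\,d\pi$. A *Stein log-Sobolev inequality* holds on a set of measures if $I_{Stein}(\mu|\pi)\ge\alpha\,\mathrm{KL}(\mu|\pi)$ on that set, for some $\alpha>0$.

### 3.2 Kernel selection

The decrease of the KL that a kernel guarantees is $I_{Stein}(\mu|\pi)-\int Q(v)\,d\mu$, which is the gain of its direction (see Proposition 3). We maximize this quantity over kernels.

Every $g\in\mathcal G$ with $s=\int\mathcal Ag\,d\mu>0$ is the direction of some kernel. Indeed, for $K(x,y)=g(x)g(y)^\top/s$, the space $\mathcal H$ is spanned by $g$ and $\|g\|_{\mathcal H}^2=s$. Hence $v=g$ and $I_{Stein}=s$. Selecting a kernel is therefore a convex program in $g$. We consider three versions of it at $\mu=f\pi$.

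- **Capped rule.** Maximize $\int G(g)\,d\mu$ over $g\in\mathcal G$, subject to $G(g)\ge\log f-R(\mu)$.
- **Weighted rule.** Minimize $\int fe^{-G(g)}d\mu$ over $g\in\mathcal G$, subject to $\int G(g)\,d\mu\ge0$.
- **Score-only rule with floor $\eta>0$.** Maximize $\int G(g)\,d\mu$ over $g\in\mathcal G$, subject to $G(g)\ge-\eta$.

In each case $g=0$ is feasible and an optimizer exists (Lemma 9). The optimizer has nonnegative gain, so it either vanishes $\mu$-almost everywhere or has $s>0$. Each update is thus an SVGD step for a kernel that depends on $\mu$.

The first two rules need $f$ only up to a constant factor. The function $\log\mu_n+V$ can be updated along trajectories by the change of variables formula, as in Han and Liu (2017), so no density is estimated. The third rule needs only $\nabla V$ and expectations under $\mu$.

### 3.3 Related work

Descent lemmas for SVGD were proved by Liu (2017), Korba et al. (2020), Salim et al. (2022) and Liu et al. (2026). They lead to $\mathcal O(1/n)$ rates for the averaged Stein Fisher information. Shi and Mackey (2023) and Banerjee et al. (2025) obtained finite particle rates for this quantity. Fujisawa and Futami (2025) obtained a sublinear KL rate under a log-Sobolev inequality and further technical conditions.

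In continuous time, exponential convergence is known for kernels adapted to the target (Chewi et al., 2020; Carrillo et al., 2024). Chizat et al. (2026) proved local polynomial rates for Riesz kernels on the torus. Proximal schemes converge linearly for strongly convex $V$ (Salim et al., 2020), but they treat the entropy implicitly.

Ai et al. (2023) and Melcher et al. (2025) proposed to select the kernel by maximizing the Stein Fisher information over a parametric family. Langosco et al. (2021) learn the direction with a neural network. Our rules can also be read as trust-region versions of the Stein variational Newton method (Detommaso et al., 2018). Theorem 4 below is in the spirit of the HSI inequality of Ledoux et al. (2015), which bounds the KL by a Stein discrepancy and the Fisher information. It involves no Fisher information and uses only Lipschitz test fields.

Several of our tools come from analysis. The use of an obstacle problem to obtain dimension-free weak-type estimates is due to Ouyang et al. (2026). Related Gaussian estimates appear in Chen et al. (2026) and Gutiérrez and Manfredi (2026). We use a matrix-valued version for nonconvex potentials, together with the semigroup argument of Ledoux (1994) and the truncation method of Maz'ya (2011). Passing by duality from weak-type estimates to Lipschitz solutions goes back at least to Uy (1979).

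Proposition 5 is a weighted relative of the prescribed Jacobian inequality, solved in the plane by Fischer and Kneuss (2014); see Gáspár (2026) for a related mapping problem in all dimensions. The corresponding equation need not have Lipschitz solutions (Burago and Kleiner, 1998; McMullen, 1998). Our negative result belongs to this circle of ideas, and its proof follows the averaging method of Henkin (1967).

## 4 Kernels that do not depend on the distribution

The descent lemmas cited above all bound $v$ and $Jv$ uniformly, so that a small step is a diffeomorphism. Duncan et al. (2019, Lemma 36) showed that regular kernels cannot satisfy the Stein log-Sobolev inequality. The next result assumes no regularity of the kernel.

**Theorem 1.** Let $d\ge2$, let $K$ be a fixed kernel, $B$ a ball and $r\in(0,1)$. Let $\mathcal M$ be the set of probability measures $(1+h)\pi$ with $h\in C_c^\infty(B)$ and $|h|\le r$. The following cannot both hold.

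1. The SVGD directions at the measures of $\mathcal M$ are uniformly bounded and uniformly Lipschitz on $B$.
2. A Stein log-Sobolev inequality holds on $\mathcal M$.

*Sketch of proof.* The direction is linear in $h$. After localizing and averaging over translations, property 1 makes $h\mapsto Jv$ the convolution with a curl-free matrix measure. Property 2 forces the trace of this measure to have an atom. A curl-free measure has no atom when $d\ge2$. The details are in Appendix B.1. ∎

In particular, the kernels of Carrillo et al. (2024) do not have uniformly Lipschitz steps when $d\ge2$. A schedule of kernels and step sizes does not help.

**Corollary 2.** Let $d\ge2$ and let $K_0,K_1,\dots$ be chosen in advance. Suppose that for each $k$ the direction of $K_k$ at $(1+h)\pi$ satisfies $|v|+|Jv|+|\mathcal Av|\le L_k\|h\|_\infty$ for all bounded $h$. Then for every $n$ and $\delta>0$ there is a smooth $\mu_0=f_0\pi\neq\pi$ with $|f_0-1|\le\delta$ and
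$$\mathrm{KL}(\mu_n|\pi)\ge(1-\delta)\,\mathrm{KL}(\mu_0|\pi).$$

**Remark 1.** Dimension one is a true exception. Let $\pi$ be the standard Gaussian, $\Pi$ its distribution function, and
$$K(x,y)=\frac{\Pi(x\wedge y)\,(1-\Pi(x\vee y))}{\pi(x)\pi(y)}.$$
The direction at $(1+h)\pi$ is $v(x)=\pi(x)^{-1}\int_{-\infty}^xh\,d\pi$, which solves $\mathcal Av=h$. Hence $I_{Stein}=\chi^2\ge\mathrm{KL}$. The classical bounds for Stein's equation give $|v|,|v'|\le2\|h\|_\infty$.

## 5 Non-asymptotic analysis for SVGD with kernel selection

From now on we assume the following.

- $(\mathbf A_1)$ $\|H_V\|_{op}\le M$, as in Section 2.2.
- $(\mathbf A_2)$ There is $\lambda>0$ such that $\lambda\operatorname{Var}_\pi(u)\le\int|\nabla u|^2d\pi$ for all smooth $u$.

We set
$$\kappa=1+M/\lambda,\qquad\varepsilon=10^{-6}/\kappa .$$
The numerical constant has not been optimized. We start with a pointwise form of the usual descent computation.

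**Proposition 3.** Let $g\in\mathcal G$ and $\mu=f\pi$. Then $T=I+g$ is a bi-Lipschitz homeomorphism, and $T_\#\mu=f^+\pi$ with
$$f^+\circ T\le f\,e^{-G(g)}.\tag{4}$$
If $\mathrm{KL}(\mu|\pi)<\infty$, then $\mathrm{KL}(T_\#\mu|\pi)\le\mathrm{KL}(\mu|\pi)-\int G(g)\,d\mu$.

*Proof.* The field $g$ is $1/2$-Lipschitz, so $T$ is a bi-Lipschitz homeomorphism and $f^+\circ T=fe^{V\circ T-V}/\det JT$. For $|B|\le1/2$ and $k\ge2$ we have $|\operatorname{tr}B^k|\le2^{2-k}|B|^2$. The series of the logarithm then gives $\log\det(I+B)\ge\operatorname{tr}B-|B|^2$. Moreover, $V\circ T-V\le\langle\nabla V,g\rangle+M|g|^2/2$. This proves (4). Take logarithms and integrate against $\mu$ to conclude. ∎

The central step is to show that some field in $\mathcal G$ always has a large gain.

**Theorem 4.** For every probability measure $\nu=\varphi\pi$ with $\varphi\in L^2(\pi)$,
$$D(\nu):=\sup_{g\in\mathcal G}\int G(g)\,d\nu\ \ge\ \varepsilon\,\mathcal N(\varphi-1).\tag{5}$$

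*Sketch of proof.* Let $\psi$ be the density obtained by running the Langevin semigroup from $\varphi$ for time $1/M$. Fields smoothed by the semigroup are Lipschitz. Testing with them bounds a truncated Fisher information of $\psi$, and the Poincaré inequality then gives $\mathcal N(\psi-1)\lesssim\kappa D(\nu)$.

It remains to compare $\varphi$ with $\psi$. By duality, a small gain means that $\nabla\varphi$ is, up to lower order terms, the divergence of a matrix field that is small in $L^1+L^2$. An obstacle problem removes the $L^1$ part while changing $\varphi$ only on a set of small measure. Bochner's identity controls the $L^2$ part, and the positivity of $\varphi$ controls the exceptional set. The complete proof is in Appendix B.2. ∎

**Remark 2.** The order $1/\kappa$ in (5) is optimal, and $(\mathbf A_2)$ is necessary for it. Integration by parts gives $D(\nu)\le\int|\nabla\varphi|^2/(4M\varphi)\,d\pi$. Take $\varphi=1+tu$ and let $t\to0$. If (5) holds with a constant $\varepsilon'$, the spectral gap $\lambda_*$ of $\pi$ is then at least $2M\varepsilon'$. The Cramér-Rao inequality gives $\lambda_*\le M$, so $\varepsilon'\le1/(1+M/\lambda_*)$.

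Since (5) holds for all $\nu$, it has a pointwise form.

**Proposition 5.** Let $|\theta|\le1$ and $\int(\theta+\theta^2/2)\,d\pi\le0$. Then there is $g\in\mathcal G$ with $G(g)\ge\varepsilon\theta$. In particular, for every $\mu=f\pi$ there is $g_\mu\in\mathcal G$ with
$$G(g_\mu)\ge\varepsilon\,\frac{f-1}{f+1},\qquad\int G(g_\mu)\,d\mu\ge\frac\varepsilon2\,\Delta(\mu|\pi).\tag{6}$$

*Proof.* The set $\mathcal C=\{q\in L^2(\pi):q\le G(g)\text{ for some }g\in\mathcal G\}$ is convex, and it is closed by Lemma 9. Suppose that $\varepsilon\theta\notin\mathcal C$. By the Hahn-Banach theorem there is $\varphi\in L^2(\pi)$ with
$$\sup_{q\in\mathcal C}\int q\varphi\,d\pi<\varepsilon\int\theta\varphi\,d\pi .$$
The set $\mathcal C$ is stable under subtraction of nonnegative functions, so $\varphi\ge0$. Normalize so that $\nu=\varphi\pi$ is a probability measure. Then
$$D(\nu)<\varepsilon\int\theta\varphi\,d\pi\le\varepsilon\int\Big(\theta(\varphi-1)-\frac{\theta^2}2\Big)d\pi\le\varepsilon\,\mathcal N(\varphi-1),$$
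which contradicts Theorem 4.

For $\theta=(f-1)/(f+1)$ we have
$$\theta=\frac{f-1}2-\frac{(f-1)^2}{2(f+1)},\qquad f\theta=\frac{f-1}2+\frac{(f-1)^2}{2(f+1)}.$$
The first identity gives $\theta+\theta^2/2\le(f-1)/2$, so the first part applies. The second gives $\int\theta\,d\mu=\Delta/2$. ∎

The algorithm never computes $g_\mu$. This field serves only as a competitor in the selection programs. We can now state the main result.

**Theorem 6.** Assume $(\mathbf A_1)$ and $(\mathbf A_2)$.

(a) Let $R=R(\mu_0)<\infty$ and use the capped rule. For all $n$, we have $v_n\in\mathcal G$ and $R(\mu_n)\le R$, and the selected kernel satisfies both
$$\mathrm{KL}(\mu_{n+1}|\pi)-\mathrm{KL}(\mu_n|\pi)\le-\tfrac12I_{Stein}(\mu_n|\pi),\qquad I_{Stein}(\mu_n|\pi)\ge\frac{\varepsilon}{4+2R}\,\mathrm{KL}(\mu_n|\pi).$$
Moreover,
$$\mathrm{KL}(\mu_n|\pi)\le\Big(1-\frac{\varepsilon}{4+2R}\Big)^n\mathrm{KL}(\mu_0|\pi).$$

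(b) Let $\chi^2(\mu_0|\pi)<\infty$ and use the weighted rule. Then the KL is nonincreasing, and
$$\mathrm{KL}(\mu_n|\pi)\le\chi^2(\mu_n|\pi)\le(1-\varepsilon/2)^n\,\chi^2(\mu_0|\pi).$$

*Proof.* Write $\mu=\mu_n=f\pi$ and $v=v_n$.

(a) The constraint and (4) give $R(\mu_{n+1})\le R(\mu)$. The function $z\mapsto z-\varepsilon\tanh(z/2)$ is increasing and $R(\mu)\ge0$. Therefore
$$\log f-\varepsilon\,\frac{f-1}{f+1}\le R(\mu)-\varepsilon\tanh\frac{R(\mu)}2\le R(\mu),$$
so $g_\mu$ is feasible. By (6) and (1),
$$I_{Stein}(\mu|\pi)\ge\int G(v)\,d\mu\ge\frac\varepsilon2\Delta(\mu|\pi)\ge\frac{\varepsilon}{4+2R}\,\mathrm{KL}(\mu|\pi).$$
This is the Stein log-Sobolev inequality, and with Proposition 3 it gives the rate.

For $t\in[0,1]$ the field $tv$ is feasible, with gain $tI_{Stein}-t^2\int Q(v)\,d\mu$. This is maximal at $t=1$, so $\int Q(v)\,d\mu\le I_{Stein}/2$. The descent inequality follows from Proposition 3.

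(b) Put $a=\varepsilon/2$. The difference $(1-a)f+a-(f+1)/2$ has the sign of $f-1$, so
$$\log\frac f{(1-a)f+a}\le\frac{a(f-1)}{(1-a)f+a}\le\varepsilon\,\frac{f-1}{f+1}\le G(g_\mu).$$
The field $g_\mu$ is feasible by (6). Using (4) and the optimality of $v$,
$$1+\chi^2(\mu_{n+1}|\pi)\le\int fe^{-G(v)}d\mu\le\int\big((1-a)f+a\big)d\mu=1+(1-a)\chi^2(\mu|\pi).$$
The KL does not increase because the gain of $v$ is nonnegative. ∎

The dimension enters only through the initial divergence. For example, let $V$ be $\lambda$-strongly convex with minimizer $x_*$, and let $\mu_0=N(x_*,I/M)$. Then $R(\mu_0)\le\frac d2\log\kappa$, and the weighted rule reaches KL error $\delta$ in $\mathcal O(\kappa(d\log\kappa+\log(1/\delta)))$ iterations.

The score-only rule does not see where $f$ is large, so it cannot prevent $R(\mu_n)$ from growing. A small floor slows this growth enough.

**Theorem 7.** Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. At each iteration, take any field that is feasible for the score-only rule and achieves at least half of the maximal gain.

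(a) If $\eta=1$ and $\mathrm{KL}(\mu_0|\pi)<\infty$, then $\mathrm{KL}(\mu_n|\pi)\to0$ and
$$\frac1n\sum_{k<n}\Delta(\mu_k|\pi)\le\frac{4\,\mathrm{KL}(\mu_0|\pi)}{\varepsilon n}.$$

(b) Let $R=R(\mu_0)<\infty$ and $\delta\in(0,1/2]$. Then $\mathrm{KL}(\mu_n|\pi)\le\delta$ for
$$L=32\big(2R+\log(1/\delta)\big),\qquad\eta=\varepsilon/L,\qquad n=\lceil L^2/\varepsilon\rceil .\tag{7}$$

The proof is in Appendix B.3.

**Remark 3.** Part (a) has the form of the $\mathcal O(1/n)$ bound of Korba et al. (2020), with the squared Hellinger distance in place of the Stein Fisher information. By Lemma 12, the fields in Theorem 7 can all be taken in the RKHS of one fixed Gaussian or Matérn kernel. The directions then lie in the same space as those of standard SVGD, and only the criterion that selects them changes.

## 6 Finite number of particles

The score-only rule applies directly to particles, provided the fields are smooth enough not to overfit them. Fix $\eta$ and $n$ as in (7), and a parameter $a\ge4$. Let
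$$\mathcal G_k=\{g\in\mathcal G:\ G(g)\ge-2\eta,\ Jg\text{ is }a^{k+1}\text{-Lipschitz}\}.$$
Starting from $X_0^1,\dots,X_0^N$, set
$$g_k\in\operatorname*{argmax}_{g\in\mathcal G_k}\frac1N\sum_{i=1}^NG(g)(X_k^i),\qquad X_{k+1}^i=X_k^i+g_k(X_k^i).$$
A maximizer exists by the Arzelà-Ascoli theorem. Let $\hat\mu_k$ be the empirical measure of the particles, and let $\mu_{k+1}=(I+g_k)_\#\mu_k$. Thus $\mu_k$ is the law of a new sample from $\mu_0$ sent through the learned maps.

**Theorem 8.** Assume $(\mathbf A_1)$, $(\mathbf A_2)$, $R(\mu_0)<\infty$ and $\mu_0\in W^{1,1}(\mathbb R^d)$. There is a constant $C_*$, depending on $d$, $\pi$ and $\mu_0$, with the following property. If $a=C_*/(\eta\delta)$ and $W_2(\hat\mu_0,\mu_0)\le a^{-3n}$, then
$$\mathrm{KL}(\mu_n|\pi)\le2\delta,\qquad W_2(\hat\mu_n,\mu_n)\le\delta .$$

The proof is in Appendix B.4. For i.i.d. initial particles, the Wasserstein distance $W_2(\hat\mu_0,\mu_0)$ decays in expectation as a power of $N$ (Fournier and Guillin, 2015). Since $n\log a=\mathcal O(\log^3(1/\delta))$, the KL error is at most $\exp(-c(\log N)^{1/3})$ with probability tending to one. Here $c$ depends on the dimension, and we do not expect this rate to be optimal.

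## 7 Conclusion

In dimension at least two, uniformly Lipschitz steps and a Stein log-Sobolev inequality are incompatible for every fixed kernel. They become compatible when the kernel is selected from the current distribution, and SVGD then converges linearly under a Poincaré inequality.

Three questions are not settled here. The first is whether a score-only rule can have a linear rate. The second is which structural assumptions on $\pi$ make the selection program cheap in high dimension. The third is the KL rate of SVGD with a fixed kernel from a given smooth initial distribution, since Corollary 2 only excludes contraction that is uniform over initial distributions.

## A Background

### A.1 Integration by parts and the Langevin semigroup

In this subsection $M=1$. Let $H^k$ be the Sobolev space of order $k$ with weight $\pi$, in which $C_c^\infty$ is dense. We have $\partial_i\mathcal AX=\mathcal A\partial_iX-(H_VX)_i$. Integration by parts and density give, for $u,X,Y\in H^1$,
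$$\int u\,\mathcal AX\,d\pi=-\int\langle\nabla u,X\rangle d\pi,\qquad\int\mathcal AX\,\mathcal AY\,d\pi=\int\big(\operatorname{tr}(JX\,JY)+\langle X,H_VY\rangle\big)d\pi.\tag{8}$$
Hence $\mathcal A$ is bounded from $H^1$ to $L^2(\pi)$ and from $H^2$ to $H^1$.

The operator $\mathcal L=\mathcal A\nabla$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2). By (8), its domain is $H^2$ and
$$\|H_u\|_2^2\le\|\mathcal Lu\|_2^2+\|\nabla u\|_2^2 .$$
We let $\mathcal L$ and $P_t=e^{t\mathcal L}$ act componentwise on vectors and matrices.

Since $H_V\ge-I$, the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) states that $(1-e^{-2t})|\nabla P_tu|^2\le P_t(u^2)-(P_tu)^2$. Summing over components,
$$|JP_tX|^2\le(1+1/t)\,P_t|X|^2.\tag{9}$$

For $|w|\le1$, the function $u=\int_0^1P_tw\,dt$ belongs to $H^2$ and satisfies
$$\mathcal Lu=P_1w-w,\quad|\nabla u|\le3,\quad\|\nabla u\|_2^2\le\int w(w-P_1w)\,d\pi\le\|w\|_2^2,\quad\|H_u\|_2^2\le2\|w\|_2^2.\tag{10}$$
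The pointwise bound follows from (9). The $L^2$ bounds follow from the spectral theorem and $(1-e^{-s})^2/s\le1-e^{-s}\le1$.

Let $\vec P_t$ be the self-adjoint semigroup on vector fields generated by $\mathcal L-H_V$. It satisfies $\nabla P_tu=\vec P_t\nabla u$ for $u\in H^1$, and $|\vec P_tX|\le e^tP_t|X|$ (Bakry, 1987). Duhamel's formula reads
$$\vec P_1X=P_1X-\int_0^1P_{1-s}\big(H_V\vec P_sX\big)ds .$$
With (9), it gives $|J\vec P_1X|\le(\sqrt2+3e)(P_1|X|^2)^{1/2}$. Since $(\sqrt2+3e)^2+e^2\le100$,
$$Q(\vec P_1X)\le100\,P_1|X|^2.\tag{11}$$

### A.2 Existence of the selected fields

Under $(\mathbf A_2)$, $\pi$ has an exponential moment (Bakry et al., 2014, Section 4.4). By the entropy inequality, $\nabla V\in L^1(\mu)$ whenever $\mathrm{KL}(\mu|\pi)<\infty$. The functions $G(g)$, $g\in\mathcal G$, are dominated by a multiple of $1+|\nabla V|$, which belongs to $L^1(\mu)$ and to $L^2(\pi)$.

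**Lemma 9.** The set $\mathcal C$ in the proof of Proposition 5 is closed. The three selection programs have optimizers when $R(\mu)$, $\chi^2(\mu|\pi)$ and $\mathrm{KL}(\mu|\pi)$, respectively, are finite.

*Proof.* The set $\mathcal G$ is convex, closed and bounded in $H^1$. By Mazur's lemma, any sequence $(g_k)$ in $\mathcal G$ has convex combinations $\tilde g_k$ of its tails that converge in $H^1$ to some $g\in\mathcal G$. Along a subsequence, $G(\tilde g_k)\to G(g)$ almost everywhere.

Suppose that $q_k\le G(g_k)$ and $q_k\to q$ in $L^2(\pi)$. By concavity, the same combinations of the $q_k$ lie below $G(\tilde g_k)$, so $q\le G(g)$.

If $(g_k)$ is an optimizing sequence for one of the programs, so is $(\tilde g_k)$. Its limit is feasible and optimal by dominated convergence and Fatou's lemma. ∎

## B Proofs

### B.1 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Shrinking $B$, we may assume that its radius is at most $1$. Let $E=\{h\in C_c^\infty(B):\int h\,d\pi=0\}$. By (3), the direction at $(1+h)\pi$ is $\mathcal Th$ for a linear map $\mathcal T$, which we extend to $E$ and to its complexification. Property 1 gives $|\mathcal Th|+|J\mathcal Th|\le C\|h\|_\infty$ on $B$. We show that this implies
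$$\inf_{h\in E,\ \|h\|_2=1}\int h\,\mathcal A\mathcal Th\,d\pi\le0.\tag{12}$$
This contradicts property 2, because $\mathrm{KL}((1+th)\pi|\pi)\sim t^2\|h\|_2^2/2$ as $t\to0$.

View $B$ as a subset of the torus with characters $e_\xi(x)=e^{i\langle\xi,x\rangle}$, $\xi\in\mathbb Z^d$. Fix a nonzero $\omega\in C_c^\infty(B)$ with $\omega\ge0$. For a trigonometric polynomial $p$, set
$$c(p)=\frac{\int\omega p\,d\pi}{\int\omega\,d\pi},\qquad h_p=\omega\,(p-c(p)),\qquad Sp=\omega\pi\,\mathcal Th_p .$$
Then $Sp$ is a Lipschitz field on the torus, and $|JSp|\le C\|p\|_\infty$. This bound holds for all $p$ outside a single null set, by approximating the coefficients of $p$ with rationals. Define
$$a_{jk}(\xi)=\int\bar e_\xi\,\partial_j(Se_\xi)_k\,dx=i\xi_j\int\bar e_\xi\,(Se_\xi)_k\,dx .$$

Let $p=\sum_\xi p_\xi e_\xi$. Apply the bound on $JS$ at the point $x$ to the translate $\sum_\xi p_\xi\bar e_\xi(x)e_\xi$, and integrate in $x$. This gives $|\sum_\xi p_\xi a_{jk}(\xi)|\le C\|p\|_\infty$. By the Riesz representation theorem, $a_{jk}(\xi)=\int e_\xi\,d\sigma_{jk}$ for a finite complex measure $\sigma_{jk}$.

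The average of $e_\xi(x)$ over a translate of $\{1,\dots,n\}^d$ equals $1$ at $x=0$. Its modulus does not depend on the translate, and tends to $0$ for $x\ne0$. So the averages of $a_{jk}$ over any such translates tend to $\sigma_{jk}(\{0\})$.

Given $j$, choose $l\ne j$, which is possible since $d\ge2$. Translate the cube by $n^2$ in direction $l$. On this cube,
$$|a_{jj}(\xi)|=|\xi_j/\xi_l|\,|a_{lj}(\xi)|\le C/n .$$
Hence $\sigma_{jj}(\{0\})=0$ for all $j$. There is therefore a sequence $|\xi|\to\infty$ along which $\operatorname{Re}\sum_ja_{jj}(\xi)\le o(1)$.

With $h=h_{e_\xi}$, we have
$$\sum_ja_{jj}(\xi)=\int\bar h\,\mathcal A\mathcal Th\,d\pi+\overline{c(e_\xi)}\int\omega\,\mathcal A\mathcal Th\,d\pi+\int\bar e_\xi\,\langle\nabla\omega,\mathcal Th\rangle\,d\pi .$$
The second term tends to $0$ by the Riemann-Lebesgue lemma. The third is a Fourier coefficient of a uniformly Lipschitz function, so it is $\mathcal O(1/|\xi|)$. The real part of the first is the sum of the values of the quadratic form in (12) at $\operatorname{Re}h$ and $\operatorname{Im}h$. Since $\|h\|_2\to\|\omega\|_2>0$, (12) follows. ∎

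*Proof of Corollary 2.* Let $\mathcal T_k$ be the direction map of $K_k$, let $B_k=\mathcal A\mathcal T_k$, and let $L=\max_{k<n}L_k$. The operator $B_k$ acts on bounded functions of mean zero. It is symmetric and nonnegative in $L^2(\pi)$ by (3).

For $\|h\|_2=1$ and $m$ a power of two, repeated use of Cauchy-Schwarz gives $\|B_kh\|_2^m\le\|B_k^mh\|_2\le L^m\|h\|_\infty$. So $B_k$ has norm at most $L$ on $L^2(\pi)$, and $\|B_kh\|_2^2\le L\int hB_kh\,d\pi$. Fix $\tau>0$. Applying (12) to $\sum_{k<n}\mathcal T_k$, we find $h\in E$ with $\|h\|_2=1$ and $\|B_kh\|_2\le\tau$ for all $k<n$.

Start from $\mu_0=(1+th)\pi$, and write $\mu_k=(1+th_k)\pi$ and $T_k=I+t\mathcal T_kh_k$. Let $t\to0$. By induction on $k\le n$, the functions $h_k$ stay uniformly bounded, and uniformly in space
$$\log\det JT_k-V\circ T_k+V=tB_kh_k+\mathcal O(t^2),\qquad h_{k+1}\circ T_k=h_k-B_kh_k+\mathcal O(t).$$
The first relation shows that $T_k$ preserves $\pi$ up to a factor $1+\mathcal O(t)$. Also $h\circ T_k=h+\mathcal O(t)$. Hence
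$$\|h_{k+1}-h\|_2\le(1+L)\|h_k-h\|_2+\tau+\mathcal O(t).$$
Finally, $\mathrm{KL}(\mu_k|\pi)=t^2\|h_k\|_2^2/2+\mathcal O(t^3)$. Choose $\tau$ small in terms of $n$, $L$ and $\delta$, and then choose $t$ small. ∎

### B.2 Proof of Theorem 4

The substitution $\tilde x=\sqrt Mx$, $\tilde g(\tilde x)=\sqrt Mg(x)$ preserves $\mathcal Ag$, $Q(g)$ and $\kappa$. We may therefore assume that $M=1$. We first prove a Poincaré inequality with linear growth in the gradient.

**Lemma 10.** Let $\psi\in H^1$ be positive with $\int\psi\,d\pi=1$, and let $\mathcal J=\int\psi\,\rho(\nabla\psi/\psi)\,d\pi$. Then $\mathcal N(\psi-1)\le72\kappa\mathcal J$.

*Proof.* Let $w\in H^1$ with $0\le w\le1$, let $u$ be as in (10), and let $\mathcal E=\int w(w-P_1w)\,d\pi$. By (2) and (10),
$$\mathcal E=\int\langle\nabla w,\nabla u\rangle d\pi\le3\,\mathcal N(\nabla w)+\mathcal E/6 .$$
By $(\mathbf A_2)$, $\mathcal E\ge(1-e^{-\lambda})\operatorname{Var}_\pi(w)\ge\operatorname{Var}_\pi(w)/\kappa$. Thus
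$$\operatorname{Var}_\pi(w)\le4\kappa\,\mathcal N(\nabla w).\tag{13}$$

We apply (13) to truncations of $\psi$, using that $s\mapsto s\rho(z/s)$ is nonincreasing. For $w=\min(\psi,4)/4$ we have $\mathcal N(\nabla w)\le\mathcal J/4$. Hence $\operatorname{Var}_\pi(\min(\psi,4))\le16\kappa\mathcal J$.

For $k\ge1$, take $w_k=2^{-k-1}\min((\psi-2^k)_+,2^k)$. Then $\mathcal N(\nabla w_k)\le2^{-k-1}\mathcal J_k$, where $\mathcal J_k$ is the part of the integral $\mathcal J$ over $\{2^k<\psi<2^{k+1}\}$. By Markov's inequality $\pi(w_k>0)\le1/2$, so $\|w_k\|_2^2\le2\operatorname{Var}_\pi(w_k)$. Therefore
$$\pi(\psi\ge2^{k+1})\le4\|w_k\|_2^2\le32\kappa\,2^{-k-1}\mathcal J_k .$$
Summing over $k$,
$$\int(\psi-4)_+d\pi\le\sum_{k\ge1}2^{k+1}\pi(\psi\ge2^{k+1})\le32\kappa\mathcal J.$$

The function $\psi-1$ is the sum of the centered versions of $\min(\psi,4)$ and $(\psi-4)_+$. Since $\rho(y+z)\le y^2/2+|z|$, we obtain $\mathcal N(\psi-1)\le8\kappa\mathcal J+64\kappa\mathcal J$. ∎

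Write $D=D(\nu)$ and $\psi=P_1\varphi$. If $t>0$ and $tg\in\mathcal G$, testing with $\pm tg$ gives
$$\Big|\int\mathcal Ag\,d\nu\Big|\le\frac Dt+t\int Q(g)\,d\nu.\tag{14}$$

**Step 1: the smoothed density is close to $1$.** Let $|X|\le1$ and $g=\vec P_1X$. Then
$$\int\mathcal Ag\,d\nu=-\int\langle X,\nabla\psi\rangle\,d\pi .$$
For $\varphi\in H^1$ this follows from (8) and $\nabla P_1=\vec P_1\nabla$. Both sides are continuous in $\varphi\in L^2(\pi)$, so it holds in general.

By (11), $Q(g)\le100$ and $\int Q(g)\,d\nu\le100\int|X|^2\psi\,d\pi$. Taking $t=1/200$ in (14),
$$\int\Big(\langle X,\nabla\psi\rangle-\tfrac12|X|^2\psi\Big)d\pi\le200D .$$
The supremum of the left-hand side over $X$ is $\mathcal J$. Lemma 10 gives
$$\mathcal N(\psi-1)\le14400\,\kappa D.\tag{15}$$

**Step 2: a dual representation.** Fix any
$$\sigma>390D+\frac{\mathcal N(\varphi-1)}{390}.$$
Let $Q(g)\le1$. Since $\varphi\le2+\rho(\varphi-1)$, we have $\int Q(g)\,d\nu\le2\int Q(g)\,d\pi+\mathcal N(\varphi-1)$. So (14) with $t=1/390$ gives
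$$\sup_{Q(g)\le1}\Big(\int\mathcal Ag\,d\nu-\frac12\int Q(g)\,d\pi\Big)<\sigma.\tag{16}$$

The pairs $(Jg,g)$ with $g\in H^1$ form a closed subspace $\mathcal S$ of $L^2(\pi;\mathbb R^{d\times d}\times\mathbb R^d)$. The functional $g\mapsto\int\mathcal Ag\,d\nu$ is continuous on it, and so is represented by some $Z_0\in\mathcal S$. The functional $\mathcal N$ is convex and continuous on $L^2(\pi)$. Its conjugate at $Y$ is $\|Y\|_2^2/2$ if $|Y|\le1$, and $+\infty$ otherwise.

By Fenchel-Rockafellar duality, the supremum in (16) equals the infimum of $\mathcal N$ over $Z_0+\mathcal S^\perp$. Hence there are a matrix field $F$ and a vector field $b$ in $L^2(\pi)$ such that
$$\int\mathcal Ag\,d\nu=\int\big(F:Jg+\langle b,g\rangle\big)d\pi\quad\text{for all }g\in H^1,\qquad\mathcal N(F)\le\sigma,\quad\mathcal N(b)\le\sigma.\tag{17}$$

**Step 3: the obstacle problem.** Let $U$ minimize
$$\int\Big(\tfrac12|\nabla U|^2+\tfrac12\,U:U(2I+H_V)+|U|-F:U\Big)d\pi$$
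over matrix fields in $H^1$. The functional is convex and continuous, and it is coercive because $2I+H_V\ge I$. So a minimizer exists. With $S=\{U\ne0\}$, the optimality condition is
$$-\mathcal LU+U(2I+H_V)=F-N,\qquad|N|\le1,\qquad N=U/|U|\text{ on }S.\tag{18}$$
The right-hand side is in $L^2(\pi)$, so $U\in H^2$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, the first and second derivatives of $U$ vanish outside $S$. In particular, $N=F$ outside $S$.

Test (18) against $U/\sqrt{|U|^2+\tau^2}$. This is the gradient of a convex function evaluated at $U$, so the term coming from $-\mathcal LU$ is nonnegative. The term coming from $U(2I+H_V)$ is also nonnegative. Letting $\tau\to0$ and using (2),
$$\pi(S)\le\int_S|F|\,d\pi\le\sigma+\tfrac12\pi(S).$$
Outside $S$ we have $|F|\le1$, so $|N|^2=2\rho(F)$ there. It follows that
$$\pi(S)\le2\sigma,\qquad\|N\|_2^2\le4\sigma,\qquad\|F-N\|_1\le4\sigma.\tag{19}$$

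**Step 4: correcting the density on $S$.** Let $U_i$ be the $i$-th row of $U$, and define the vector field $W\in H^1$ by $W_i=\mathcal AU_i$. Let $g\in H^2$. Test (18) against $Jg$, and apply (8) to the pairs $(U_i,\nabla g_i)$, using that $H_{g_i}$ is symmetric. This gives
$$\int(F-N):Jg\,d\pi=\int\langle W,(\mathcal L-2)g\rangle\,d\pi=-\int\big(JW:Jg+2\langle W,g\rangle\big)d\pi.\tag{20}$$

For $|Y|\le1$, take $g=(2-\mathcal L)^{-1}Y$. By (9), $|Jg|\le\int_0^\infty e^{-2t}\sqrt{1+1/t}\,dt\le2$. Then (19) and (20) give
$$\|W\|_1\le8\sigma.\tag{21}$$

The two outer terms of (20) are continuous in $g\in H^1$. We may therefore take $g=\nabla u$ with $u\in H^2$. By (8),
$$\int JW:H_u\,d\pi=\int\big(\mathcal AW\,\mathcal Lu-\langle W,H_V\nabla u\rangle\big)d\pi .$$
Combining this with (17) and (20), the function $\tilde\varphi=\varphi+\mathcal AW\in L^2(\pi)$ satisfies
$$\int\tilde\varphi\,\mathcal Lu\,d\pi=\int\Big(N:H_u+\big\langle b+(H_V-2I)W,\nabla u\big\rangle\Big)d\pi.\tag{22}$$

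The function $\mathcal AW$ is a linear combination of $U$ and its first two derivatives, so it vanishes outside $S$. It also has mean zero. Hence
$$\tilde\varphi=\varphi\text{ outside }S,\qquad\int_S\tilde\varphi\,d\pi=\int_S\varphi\,d\pi.\tag{23}$$

**Step 5: the corrected density is close to $\psi$.** Let $|w|\le1$, and take $u$ as in (10). The left-hand side of (22) equals
$$\int(\psi-\tilde\varphi)\,w\,d\pi-\int\langle W,\nabla P_1w\rangle\,d\pi ,$$
and $|\nabla P_1w|\le\sqrt2$ by (9). Using (2), (10), (17), (19) and (21),
$$\int(\psi-\tilde\varphi)\,w\,d\pi\le\Big(2\|N\|_2^2+\frac{\|w\|_2^2}4\Big)+\Big(3\sigma+\frac{\|w\|_2^2}6\Big)+(9+\sqrt2)\|W\|_1\le95\sigma+\frac{\|w\|_2^2}2 .$$
Taking the supremum over $w$ gives $\mathcal N(\psi-\tilde\varphi)\le95\sigma$.

**Step 6: conclusion.** Since $\varphi\ge0$, we have $\rho(\varphi-1)\le\varphi+1$. By (23) and (2),
$$\int_S\rho(\varphi-1)\,d\pi\le\int_S(\tilde\varphi-1)\,d\pi+2\pi(S)\le\int_S\rho(\tilde\varphi-1)\,d\pi+\tfrac52\pi(S).$$
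Together with (2), (15), (19) and Step 5, this gives
$$\mathcal N(\varphi-1)\le\mathcal N(\tilde\varphi-1)+5\sigma\le195\sigma+28800\,\kappa D .$$
Let $\sigma$ decrease to $390D+\mathcal N(\varphi-1)/390$, and absorb the resulting term $\mathcal N(\varphi-1)/2$ on the left. We obtain
$$\mathcal N(\varphi-1)\le(390^2+57600\,\kappa)D\le10^6\kappa D .\qquad∎$$

### B.3 Proof of Theorem 7

Write $\mu_k=f_k\pi$, $\mathrm{KL}_k=\mathrm{KL}(\mu_k|\pi)$ and $\Delta_k=\Delta(\mu_k|\pi)$.

*Part (a).* The field $g_{\mu_k}$ is feasible, so $\mathrm{KL}_{k+1}\le\mathrm{KL}_k-\varepsilon\Delta_k/4$. Summing gives the stated bound and $\sum_k\Delta_k<\infty$.

Let $X_0\sim\mu_0$, $X_{k+1}=X_k+v_k(X_k)$ and $Y_k=\log f_k(X_k)$, so that $\mathrm{KL}_k=\mathbb EY_k$. For each $t>0$ there is $C_t$ such that $f\le C_t(f-1)^2/(f+1)$ when $f>e^t$. Hence $\mathbb P(Y_k>t)\le C_t\Delta_k$. It follows that $(Y_k)_+\to0$ in probability, and that the number $Z$ of indices $k$ with $Y_k>1$ is integrable.

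By (4) and the floor, $Y_{k+1}\le Y_k+1$. Considering the last index before $k$, if any, at which $Y\le1$, we get
$$Y_k\le\max(Y_0,2)+Z .$$
The right-hand side is integrable. By dominated convergence, $\mathrm{KL}_k\le\mathbb E(Y_k)_+\to0$. ∎

For part (b) we need a second competitor. It expands the region where $f$ is large at full speed while compressing the rest only slightly.

**Lemma 11.** Let $0<\eta\le\varepsilon$ and $R(\mu)\le3\varepsilon/\eta$. There are $g\in\mathcal G$ and a function $q$ such that
$$G(g)\ge q,\qquad-\eta\le q\le1,\qquad\int q\,d\mu\ge\frac\eta{16}\min\big(1,\mathrm{KL}(\mu|\pi)\big).$$

*Proof.* The first candidate is $g=(\eta/\varepsilon)g_\mu$ with $q=\eta(f-1)/(f+1)$. It has $\int q\,d\mu=\eta\Delta/2$.

For the second, let $m=\mu(f>8)$, so that $\pi(f>8)\le m/8$. Let $\theta=1$ on $\{f>8\}$ and $\theta=-m/2$ elsewhere. Then
$$\int\Big(\theta+\frac{\theta^2}2\Big)d\pi\le\frac{3m}{16}-\frac78\cdot\frac{3m}8\le0,\qquad\int\theta\,d\mu\ge\frac m2 .$$
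Take the field given by Proposition 5 and multiply it by $\beta=\min(1,2\eta/(\varepsilon m))$. With $q=\beta\varepsilon\theta$, we have $q\ge-\eta$ and $\int q\,d\mu\ge\min(\varepsilon m/2,\eta)$.

Let $\Gamma$ be the larger of the two values of $\int q\,d\mu$. If $\Gamma\ge\eta$, we are done. Otherwise $\Delta\le2\Gamma/\eta$ and $m\le2\Gamma/\varepsilon$. Use (1) on $\{f\le8\}$, and $f\log f-f+1\le R(\mu)f$ on $\{f>8\}$. This gives
$$\mathrm{KL}(\mu|\pi)\le5\Delta+R(\mu)\,m\le16\Gamma/\eta .\qquad∎$$

*Part (b).* For $k<n$, (4) and the floor give $R(\mu_k)\le R+\eta k\le2L\le3\varepsilon/\eta$. By Lemma 11 and Proposition 3, $x_k=\mathrm{KL}_k$ satisfies
$$x_{k+1}\le x_k-\frac\eta{32}\min(1,x_k).\tag{24}$$
As long as the sequence is positive, $x_k+\log x_k$ decreases by at least $\eta/32$ at each step. Its initial value is at most $2R$, and $n\eta\ge L$. Hence either $x_n\le0$ or $\log x_n\le2R-L/32=\log\delta$. ∎

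### B.4 Proof of Theorem 8

Here $C$ denotes constants that depend only on $d$, $\pi$ and $\mu_0$. Let $k<n$. By (4) and the floor, $R(\mu_k)\le R+2\eta k\le3L$, so Lemma 11 applies to $\mu_k$.

*Regularity.* Let $\Lambda_k=\int|\nabla\mu_k|\,dx$ and $T=I+g_k$. We have $\|(JT)^{-1}\|_{op}\le2$ and $|\nabla\log\det JT|\le2\sqrt d\,a^{k+1}$. Differentiating $\mu_{k+1}\circ T=\mu_k/\det JT$ gives
$$\Lambda_{k+1}\le2\Lambda_k+4\sqrt d\,a^{k+1}.$$
Since $a\ge4$, induction gives $\Lambda_k\le\max(\Lambda_0,8\sqrt d)\,a^k$.

*A smooth competitor.* Take $g$ and $q$ from Lemma 11, and mollify $g$ at scale $s=Ca^{-k-1}$. By Lemma 12, the field $g^s$ belongs to $\mathcal G_k$ once $C_*$ is large enough. Since $\int|\mu_k*\zeta_s-\mu_k|\,dx\le s\Lambda_k$ and $|q|\le1$,
$$\int G(g^s)\,d\mu_k\ge\int q\,d\mu_k-s\Lambda_k-Cs\ge\frac\eta{16}\min(1,\mathrm{KL}_k)-\frac Ca .$$

*Sampling error.* Push an optimal coupling of $\mu_0$ and $\hat\mu_0$ through the maps $I+g_j$. These maps are $3/2$-Lipschitz and move points by at most $1/(2\sqrt M)$. Hence $W_2(\hat\mu_k,\mu_k)\le(3/2)^ka^{-3n}$ for $k\le n$, and both measures have second moment at most $C(1+k)^2$. In particular $W_2(\hat\mu_n,\mu_n)\le\delta$.

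For every $g\in\mathcal G_k$,
$$|G(g)(x)-G(g)(y)|\le C\big(a^{k+1}+|x|+|y|\big)|x-y| .$$
By Cauchy-Schwarz, $|\int G(g)\,d(\hat\mu_k-\mu_k)|\le Ca^{2n}a^{-3n}\le C/a$, uniformly over $\mathcal G_k$.

*Conclusion.* The empirical gain of $g_k$ is at least that of $g^s$. For $C_*$ large enough, Proposition 3 and the two estimates above give
$$\mathrm{KL}_{k+1}\le\mathrm{KL}_k-\frac\eta{16}\big(\min(1,\mathrm{KL}_k)-\delta\big).$$
Let $x_k=\mathrm{KL}_k-\delta$. If $x_k\le0$, then $x_{k+1}\le0$. If $x_k>0$, then (24) holds because $\delta\le1/2$. As in Appendix B.3, $x_n\le\delta$. ∎

## C Auxiliary results

Let $\zeta$ be a smooth, even probability density supported in the unit ball, and let $\zeta_s=s^{-d}\zeta(\cdot/s)$.

**Lemma 12.**

1. If $g\in\mathcal G$, then $g^s=g*\zeta_s$ belongs to $\mathcal G$, its Jacobian is $(C_d/s)$-Lipschitz, and $G(g^s)\ge G(g)*\zeta_s-\sqrt M\,s/2$.
2. Let $k$ be a translation-invariant kernel whose Fourier transform is continuous and positive. If $\mathrm{KL}(\mu|\pi)<\infty$, the supremum in the score-only rule does not change when $g$ is restricted to the RKHS of $kI$.

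*Proof.* By Jensen's inequality, $Q(g^s)\le Q(g)*\zeta_s$. Moreover,
$$\mathcal Ag^s(x)-(\mathcal Ag)*\zeta_s(x)=\int\langle\nabla V(y)-\nabla V(x),g(y)\rangle\,\zeta_s(x-y)\,dy ,$$
which is at most $\sqrt M\,s/2$ in absolute value. The Lipschitz bound follows from $\partial_lJg^s=Jg*\partial_l\zeta_s$. This proves the first statement.

For the second, let $g$ be feasible. Replacing $g$ by $(1-\tau)g$ with $\tau$ small changes the gain arbitrarily little, and leaves a uniform margin in both constraints.

Next multiply by $\omega_r=\omega(\cdot/r)$, where $\omega\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin. Uniformly in space,
$$Q(\omega_rg)\le Q(g)+\mathcal O(1/r),\qquad G(\omega_rg)\ge\omega_rG(g)-\mathcal O(1/r).$$
Then mollify, using the first statement. By dominated convergence, for $r$ large and $s$ small we obtain a field in $C_c^\infty$ that satisfies both constraints with a margin and loses arbitrarily little gain.

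Finally, approximate this field in the Schwartz topology by fields whose Fourier transforms are smooth and compactly supported. These belong to the RKHS. Since $\nabla V$ grows at most linearly, $Q$ and $G$ converge uniformly along the approximation. ∎
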